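# Regret of Winner-Stays Bandit Algorithms with Bounded Arm Memory: What One Shuffle Is Worth

Claude

*Autonomous unpublished manuscript*

#### Abstract

The UCB-M algorithm of Roy Chaudhuri and Kalyanakrishnan (2020) plays a $K$-armed bandit while storing $M$ arms, where $2\le M<K$. It shuffles the arms once, restarts UCB1 on one block of arms after another, and forwards only the most played arm. Its known regret bound exceeds that of UCB1 by a factor $K/M$. For rewards in $[0,1]$, fixed blocks, and horizons $T\ge\max\{K^2,KM(M+2)\}$, we show that its worst-case regret is

$$\Theta\left(\sqrt{KT\log T}+\frac{\log K}{\sqrt{\log\log K}}\sqrt{\frac{KT}{M}}\right).$$

We also prove lower bounds for every subroutine that could replace UCB1, provided that it keeps the same schedule, starts afresh, and is not told which arm was forwarded. Let $K$ be large and $M\le\sqrt K$. If $T$ is polynomial in $K$, no such subroutine improves the rate above by more than a constant factor. Without the shuffle, none improves the earlier bound by more than logarithmic factors, wherever that bound is below $T$. Finally, the minimax-optimal subroutine MOSS does polynomially worse than UCB1: its worst-case regret is $(K/M)^{1/4+o(1)}\sqrt{KT}$.

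## 1 Introduction

Standard algorithms for stochastic multi-armed bandits keep statistics for every arm. With $K$ arms and horizon $T$, UCB1 (Auer, Cesa-Bianchi, and Fischer 2002) incurs regret $O(\sqrt{KT\log T})$, and MOSS (Audibert and Bubeck 2009) attains the optimal order $\sqrt{KT}$. Liau et al. (2018) showed that sub-linear regret is possible in constant space.

Roy Chaudhuri and Kalyanakrishnan (2020) gave a general way of fitting a bandit algorithm into an arm memory of size $M$. One runs it on $M$ arms, keeps the winner, replaces the other $M-1$ arms, and starts again. With UCB1 as the subroutine, the result is called UCB-M. For $T>KM^2(M+2)$, they bound its regret by

$$O\left(KM+\frac{K^{3/2}}{M}\sqrt{T\log\frac{T}{KM}}\right).\tag{1}$$

In their experiments, MOSS and Thompson Sampling are better subroutines than UCB1.

Later work has concentrated on the number of passes over the arms. Rathod (2021) changes the schedule of UCB-M to use fewer passes, and drops its initial shuffle. Agarwal, Khanna, and Patil (2022) and He, Ye, and Zhang (2024) design different algorithms that come within logarithmic factors of $\sqrt{KT}$ with constant arm memory. These results do not say what the winner-stays reduction itself costs. To our knowledge, (1) is still the best bound for UCB-M, and the only known lower bound is the unconstrained $\Omega(\sqrt{KT})$.

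We find that the cost depends on the random shuffle, which the proof of (1) does not use, and on the tail of the subroutine's error. Table 1 lists our results.

**Table 1.** Worst-case regret of Algorithm 1, for large $K$, $M\le\sqrt K$ and $T\ge KM(M+2)$. Here $\lambda(K)$ has order $\log K/\sqrt{\log\log K}$.

| Subroutine | Shuffle | Further conditions | Regret |
|---|---|---|---|
| UCB1 | yes | $T\ge K^2$ | $\Theta(\sqrt{KT\log T}+\lambda(K)\sqrt{KT/M})$ |
| any | yes | $T\ge K^2$ | $\Omega(\sqrt{KT\log K}+\lambda(K)\sqrt{KT/M})$ |
| any | no | none | $\Omega(\min\{T,\ K^{3/2}\sqrt T/(M\log K)\})$ |
| MOSS | yes | $T\ge K^2$ | $(K/M)^{1/4+o(1)}\sqrt{KT}$ |
| Thompson Sampling | yes | $M=2$, $T=\lceil K^{2-\eta}\rceil$, fixed $\eta\in(0,\frac12)$ | $\Omega(T)$ |

So the factor $K/M$ in (1) is real when the order of the arms is fixed, and one shuffle removes it. For $T\ge K^2$, UCB-M with $M\ge\log K$ has the same worst-case order as UCB1 with unlimited memory. Our lower bounds concern the winner-stays reduction, and do not apply to all bounded-memory algorithms.

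Two earlier works are close to ours in their ideas. Acharya et al. (2018, Lemma 6) study winner-stays selection from $K$ randomly ordered numbers, when an adversary decides all close comparisons. They use levels of geometrically growing size to force an error of order $\log K/\log\log K$. We adapt their construction to arbitrary statistical subroutines. Conversely, our Lemma A.2 shows that their bound has the right order.

Fan and Glynn (2021) show by a change of measure that optimised bandit algorithms have heavy regret tails. The same mechanism drives our examples for MOSS and Thompson Sampling, where the reduction turns a tail event into a typical one.

## 2 Problem Definition

A bandit instance has $K$ arms. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_a$, and its *gap* is $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. An algorithm that pulls $a_1,\dots,a_T$ has regret $\mathrm{Reg}_T=\sum_{t\le T}\mathbb E[\Delta_{a_t}]$. Its *worst-case regret* is the supremum over instances.

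We assume throughout that

$$2\le M<K,\qquad T\ge KM(M+2).\tag{2}$$

Put $m=M-1$ and $h=\lceil K/m\rceil$, so that $K/M\le h\le4K/M$. Let $\lambda(x)=\ln x/\sqrt{\ln\ln(x+16)}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Forecasters.** A forecaster (Bubeck, Munos, and Stoltz 2009) receives $M$ *slots*, each holding an arm, and a budget $b$. It starts with no data, makes $b$ pulls, and names one slot as the winner. It may be randomised and may depend on $K$, $M$, $T$ and $b$.

The slots are presented in a fresh uniformly random order, so the forecaster does not know which arm was forwarded. For the standard algorithms this only amounts to symmetric tie-breaking.

**Algorithm 1** (winner-stays reduction).

1. Shuffle the arms uniformly into positions $1,\dots,K$. For $i=1,\dots,h$, block $i$ consists of positions $(i-1)m+1,\dots,im$, taken modulo $K$.
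2. Make the arm in position 1 the *incumbent*.
3. In phase $w=1,2,\dots$, set $b_w=2^{w-1}M(M+2)$ and run sub-phases $i=1,\dots,h$ as follows.
   - Load the incumbent into one slot, and the arms of block $i$ (the *challengers*) into the others.
   - Run the forecaster with budget $b_w$. Its winner becomes the incumbent.

**Fixed Blocks.** Algorithm 1 differs from the published pseudo-code in its bookkeeping. There, the block boundaries shift to skip the incumbent and the last block may be short. As printed, this can leave the last arm out of a phase, although the analysis needs every arm to be loaded. We fix the blocks instead, and an incumbent that meets its own block occupies two slots. All our statements refer to this version.

**Three Subroutines.** In UCB-M, MOSS-M and TS-M, the winner is the most played slot. Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of slot $i$, and let $t$ be the number of pulls made so far in the sub-phase. After pulling each slot once, UCB1 and MOSS pull a slot that maximises, respectively, the index

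$$\hat\mu_{i,n}+\sqrt{\frac{2\ln t}{n}}\qquad\text{and}\qquad\hat\mu_{i,n}+\sqrt{\frac{\ln^+(b/(Mn))}{n}}.$$

Here $n$ is the slot's current number of pulls, and $\ln^+=\max\{\ln,0\}$. TS-M uses Thompson Sampling with uniform Beta priors.

## 3 Key Intuitions

**Descending a Staircase.** A sub-phase with budget $b$ cannot reliably pick out a slot that leads the others by much less than $\sqrt{M/b}$. The proof of (1) adds one such error for each of the $h$ sub-phases. If the arms arrive in slowly decreasing order of mean, these errors do add up: the incumbent is repeatedly replaced by a slightly worse arm.

**Sealed Windows.** Such a descent needs arms of intermediate quality to arrive at the right times. Consider the last arrival of an arm with gap at most $x$, and suppose that no arm with gap in $(x,x+y]$ has arrived since. The incumbent can then cross this window of gaps only through one large error. In a random order, disjoint windows are sealed in this way independently. We show that among $O(\log K/\log\log K)$ windows, one is likely to be sealed. For small $M$, a width of order $\sqrt{(\log\log K)/b}$ makes a large error unlikely, and the product of the two quantities is $\lambda(K)/\sqrt b$.

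**Rare Errors.** A unique best arm must defend its place about $h$ times per phase, so errors of probability $1/h$ matter. Under MOSS, the probability of an error of $v\sqrt{M/b}$ decays roughly as $v^{-4}$. Errors with $v\approx h^{1/4}$ therefore occur in a typical phase. The larger exploration bonus of UCB1 prevents them.

## 4 Regret with UCB1 as the Subroutine

### 4.1 Upper-Bounding Conventional Regret

**Theorem 4.1.** *Under (2), on every instance, UCB-M satisfies*

$$\mathrm{Reg}_T\le C\left(\sqrt{KT\ln T}+\lambda(K)\sqrt{KT/M}+K^{3/2}/\sqrt M\right).$$

The last term is dominated by the first when $T\ge K^2$.

**Proof Summary.** The full proof is in Appendix A. Outside a rare event, the error of a sub-phase has a Gaussian tail whose scale depends on the number of nearly best slots (Lemma A.1). The shuffle is likely to seal a suitable window (Lemma A.2), and the incumbent is unlikely to cross it (Lemma A.3). This bounds the gap of each winner (Lemma A.4), and we sum over the sub-phases.

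### 4.2 Upper-Bounding Quantile Regret

Suppose that arms are drawn from a distribution over a possibly infinite set, and let $\mu_\rho$ be the $(1-\rho)$-quantile of the mean of a drawn arm. The $\rho$-regret is $T\mu_\rho-\sum_{t\le T}\mathbb E[\mu_{a_t}]$.

In round $r=1,2,\dots$, the algorithm QUCB-M of Roy Chaudhuri and Kalyanakrishnan (2020) runs UCB-M for $t_r=2^r(M^2(M+2))^{1/(1-\alpha)}$ pulls on $n_r=\lceil t_r^\alpha\rceil$ drawn arms, where $\alpha=0.205$. It runs plain UCB1 if $n_r\le M$. Their bound on its $\rho$-regret grows as $T^{0.81}$, up to logarithms. Theorem 4.1 lowers this exponent without any retuning.

**Corollary 4.2.** *For $M\ge2$, $T\ge t_1$ and $\rho\in(0,1)$, the $\rho$-regret of QUCB-M is $O(\rho^{-4.88}+T^{0.6025}\ln T)$.*

*Proof.* We have $t_r\ge\max\{n_r^2,n_rM(M+2)\}$. Round $r$ therefore has regret $O(\sqrt{n_rt_r}\ln t_r)$ against its best arm. That arm has mean below $\mu_\rho$ with probability at most $e^{-\rho n_r}$. Every round begun by time $T$ has $t_r\le2T$, and $\sum_rt_re^{-\rho t_r^\alpha}=O(\rho^{-1/\alpha})$. Summing over the rounds gives the claim. ∎

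## 5 Regret with Other Subroutines

### 5.1 Lower-Bounding the Regret of Every Forecaster

**Theorem 5.1.** *Assume (2), and let $h$ exceed a sufficiently large absolute constant. For every forecaster, there is a Bernoulli instance on which Algorithm 1 has*

$$\mathrm{Reg}_T\ge c\min\left\{T,\ \sqrt{KT\ln h}+\lambda(h)\sqrt{KT/M}\right\}.$$

**Theorem 5.2.** *Under the same assumptions, replace the shuffle by any fixed order. For every forecaster, there is a Bernoulli instance on which*

$$\mathrm{Reg}_T\ge c\min\left\{T,\ \frac{K^{3/2}\sqrt T}{M\ln h}\right\}.$$

**Corollary 5.3.** *Assume (2) and $T\ge K^2$. The worst-case regret of UCB-M is*

$$\Theta\left(\sqrt{KT\ln T}+\lambda(K)\sqrt{KT/M}\right).$$

*If also $K$ is large, $M\le\sqrt K$ and $T\le K^p$, then no forecaster in Algorithm 1 improves on it by more than a factor $C\sqrt p$.*

**Proof Summary.** The full proofs are in Appendix B. By symmetry, an incumbent is likely to lose to challengers that are as good as itself. A change of measure extends this to slightly worse challengers (Lemmas B.1 and B.2). Theorem 5.1 uses two instances: a single best arm, and a staircase whose levels grow geometrically in size. Theorem 5.2 uses a staircase with steps of equal length.

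### 5.2 MOSS and Thompson Sampling

**Theorem 5.4.** *Fix $\eta>0$, and let $K$ be sufficiently large in terms of $\eta$. Assume (2), $M\le\sqrt K$ and $T\ge K^2$. Then the worst-case regret of MOSS-M lies between $h^{1/4-\eta}\sqrt{KT}$ and $h^{1/4+\eta}\sqrt{KT}$.*

**Theorem 5.5.** *Fix $\eta\in(0,1/2)$, and let $M=2$ and $T=\lceil K^{2-\eta}\rceil$. There is $c_\eta>0$ such that, for all large $K$, TS-M has regret at least $c_\eta T$ on some Bernoulli instance. At the same horizon, UCB-M has regret $O(K^{3/2})$ on every instance.*

Appendix C proves both theorems. They are worst-case statements for large $K$, so they do not conflict with the experiments of Roy Chaudhuri and Kalyanakrishnan (2020). They do show that the ranking of subroutines seen there can be reversed by a polynomial factor.

## 6 Conclusion

For $T\ge\max\{K^2,KM(M+2)\}$, we have determined the worst-case regret of UCB-M with fixed blocks up to a constant factor. It is within a logarithmic factor of the unconstrained optimum, even for $M=2$. Removing the shuffle, or replacing UCB1 by MOSS, costs a power of $K$ when $M\le\sqrt K$.

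Our lower bounds keep the doubling schedule of Algorithm 1. We do not know the best rate when budgets may vary within a phase, nor the worst-case regret of TS-M at long horizons.

## A Proof of Theorem 4.1

In every sub-phase, each slot draws from its own fresh i.i.d. sequence of rewards. If $S_n$ is the centred sum of the first $n$ rewards, the maximal forms of Hoeffding's inequality give, for $z>0$,

$$\Pr\{\exists n\le\nu:S_n\ge z\}\le e^{-2z^2/\nu},\qquad\Pr\{\exists n\ge\nu:S_n\ge nz\}\le e^{-2\nu z^2}.\tag{3}$$

The same bounds hold for $-S_n$. The *error* $\delta$ of a sub-phase is the largest mean among its slots minus the mean of its winner.

**Lemma A.1.** *Run UCB1 on $M$ slots with budget $b\ge M^2$. Call a slot near if its mean is within $8\sqrt{M\ln b/b}$ of the largest, and let $s$ be the number of near slots. There is an event, on which we call the run clean, that has probability at least $1-CM^2/b^2$ and satisfies*

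$$\Pr\{\text{clean},\ \delta>z\}\le2s\exp\left(-\frac{bz^2}{2048s}\right)\quad\text{for all }z>0.$$

*In particular, $\mathbb E[\delta;\text{clean}]\le C\sqrt{M\ln M/b}$.*

*Proof.* Let $n_0=b/M$. If $n_0<16$, take the clean event to be empty. Otherwise let slot 1 be a best slot, and call the run clean if, for all $i$ and all $n\le b$,

$$\hat\mu_{1,n}\ge\mu_1-\sqrt{\frac{1.5\ln\max\{n,n_0/4\}}{n}},\qquad\hat\mu_{i,n}\le\mu_i+\sqrt{\frac{2\ln b}{n}}.$$

This fails with probability at most $\sum_n\max\{n,n_0/4\}^{-3}+Mb^{-3}\le C/n_0^2$.

Consider a clean run. Whenever $t\ge n_0/4$ and slot 1 has $n_1\ge1$ pulls, its index is at least

$$\mu_1+\tfrac18\sqrt{2\ln t/n_1}.\tag{4}$$

At such a time, a slot that is not near can have the largest index only if it has fewer than $n_0/8$ pulls. Each such slot therefore ends with at most $n_0/4+1\le n_0/2$ pulls. The winner $i$ has at least $n_0$ pulls, so it is near. The near slots share at least $b/2$ pulls, so the winner has at least $b/(2s)$.

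Just before its last pull, the winner has $n\ge\max\{n_0/2,b/(4s)\}$ pulls, and slot 1 has $n_1\le n+1$. Put $\beta=\sqrt{2\ln t}$ at that time. Since $b\le n_0^2$, we have $\beta\le2n$. Let $Z$ be the supremum of $|\hat\mu_{i',n'}-\mu_{i'}|$ over near slots $i'$ and sample sizes $n'\ge b/(256s)$. There are two cases.

- If $n_1\le n/64$, then (4) gives $\hat\mu_{i,n}+\beta/\sqrt n\ge\mu_1+\beta/\sqrt n$. Hence $\delta\le Z$.
- If $n_1>n/64$, comparing indices gives $\hat\mu_{i,n}\ge\hat\mu_{1,n_1}-\beta(n^{-1/2}-(n+1)^{-1/2})\ge\hat\mu_{1,n_1}-n^{-1/2}$. Hence $\delta\le2Z+2\sqrt{s/b}$.

For $z\ge4\sqrt{s/b}$, the event $\delta>z$ thus forces $Z>z/4$, and (3) gives the tail bound. For smaller $z$ the bound exceeds 1. Integrating it, with $s\le M$, gives the last claim. ∎

**Ages and Windows.** Number the sub-phases consecutively across phases. In sub-phase $j$, let $G_j$ be the gap of the winner and $H_j$ the smallest gap in memory. The error is $\delta_j=G_j-H_j$.

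Fix $J\ge h$. Read the positions cyclically backwards from the last position of the block used in sub-phase $J$, and give the arms *ages* $1,\dots,K$ in that order. The ages form a uniformly random permutation. Let $j(a)$ be the last sub-phase up to $J$ in which $a$ is a challenger. Then $j(a)$ is non-increasing in the age of $a$, and

$$J-h<j(a)\le J,\qquad J-j(a)\le1+\mathrm{age}(a)/m.\tag{5}$$

For $x\ge0$, let $A_x=\{a:\Delta_a\le x\}$ and $F(x)=|A_x|$. Let $a_x$ be the youngest arm of $A_x$. An arm is *$x$-recent* if no arm of $A_x$ is younger than it.

Let $R$ be the least integer with $R\ge2$ and $R^R\ge K$. Then $R\ln R\le C\ln K$ and $R\ge\sqrt{\ln K}$. We call a window $(x,x+y]$

- *tame* if $F(x+ty)\le R^tF(x)$ for every integer $t\ge1$;
- *sealed* if $a_{x+y}=a_x$.

Tameness depends only on the instance, whereas being sealed depends on the shuffle too.

**Lemma A.2.** *Let $y>0$, and let $k\ge1$ be an integer. The following hold however the winners are chosen.*

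*(i) With probability at least $1-e^{-k}$, one of the windows $(iy,(i+1)y]$ with $0\le i<(k+1)R$ is tame and sealed.*

*(ii) Suppose that $(x,x+y]$ is sealed and $G_J>x+y$. Then there are an integer $t\ge1$, an $x$-recent arm $a\in A_{x+(t+1)y}$, and a sub-phase $j\in(J-h,J]$ with $a$ as a challenger, such that $H_j\le x+y$ and $\delta_j>ty/2$.*

*Proof.* (i) We first use the covering argument of the rising sun lemma. Take the least $i$ whose window is not tame, and a $t$ with $F((i+t)y)>R^tF(iy)$. Repeat from $i+t$ onwards. The resulting intervals $[i,i+t)$ are disjoint and cover every index whose window is not tame. As $F$ grows by a factor of at most $K\le R^R$ overall, their total length is at most $R$. So at least $kR$ of our windows are tame.

Rank the arms by increasing gap, breaking ties in a fixed way. Let $I_r$ indicate that the arm of rank $r$ is younger than all arms of smaller rank. These record indicators are independent, with $\Pr\{I_r=1\}=1/r$ (Rényi 1962). The window $(x,x+y]$ is sealed exactly when $I_r=0$ for all $F(x)<r\le F(x+y)$. Disjoint windows are therefore sealed independently, and a tame one is sealed with probability $F(x)/F(x+y)\ge1/R$. Finally, $(1-1/R)^{kR}\le e^{-k}$.

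(ii) Let $j$ be the first sub-phase in $[j(a_x),J]$ with $G_j>x+y/2$. If $j=j(a_x)$, then $H_j\le x$, and we take $a=a_x$ and $t=1$.

Otherwise the incumbent in sub-phase $j$ has gap at most $x+y/2$, so the winner $a$ is a challenger. Since $j(a)>j(a_x)$, it is younger than $a_x$. The window is sealed, so $\Delta_a\in(x+ty,x+(t+1)y]$ for some $t\ge1$. Then $H_j\le x+y/2$ and $\delta_j>(t-\frac12)y\ge ty/2$. ∎

If no error exceeds 1, taking $y=2$ gives $G_J\le2(k+1)R$ with probability at least $1-e^{-k}$. The lemma does not use boundedness of the gaps, so this matches the lower bound of Acharya et al. (2018).

Now let the subroutine be UCB1, and let $J$ lie in a phase $w\ge2$ with budget $b=b_w$. Each sub-phase in $(J-h,J]$ has budget $b$ or $b/2$. Let $\mathcal C$ be the event that they are all clean, so that $\Pr(\mathcal C^c)\le ChM^2/b^2$. For a parameter $Q\in[2,R]$, put

$$\varepsilon=8\sqrt{\frac{2M\ln b}{b}},\qquad y_k=\frac{384\,k\ln R}{\sqrt{b\ln Q}}.$$

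**Lemma A.3.** *Let $k\ge8$ and $y=y_k$. If $(x,x+y]$ is tame and $F(x+y+\varepsilon)\le K/(4mQ)$, then*

$$\Pr\{\mathcal C,\ (x,x+y]\text{ is sealed},\ G_J>x+y\}\le CR^{2-k/2}.$$

*Proof.* We take a union bound over the triples $(t,a,j)$ of Lemma A.2(ii). Fix $t$ and $a$. At most two sub-phases in $(J-h,J]$ have $a$ as a challenger.

Let $\chi$ count the arms of $A_{x+y+\varepsilon}\setminus\{a\}$ at cyclic distance less than $m$ from $a$. For integers $r\ge1$,

$$\Pr\{\chi\ge r\}\le\left(\frac{2mF(x+y+\varepsilon)}{K-1}\right)^r\le Q^{-r}.$$

If $a$ is a challenger in sub-phase $j$ and $H_j\le x+y$, then at most $\chi+2$ slots are near. Condition on the shuffle and on the history before $j$, and write $\ell=kt$. By Lemma A.1, the probability that $j$ is clean, $H_j\le x+y$ and $\delta_j>ty/2$ is at most

$$\varphi=\min\left\{1,\ 2(\chi+2)\exp\left(-\frac{9\ell^2\ln^2R}{(\chi+2)\ln Q}\right)\right\}.$$

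Let $r_0=\ell\ln R/\ln Q\ge1$. Except with probability at most $R^{-\ell}$, we have $\chi<\lceil r_0\rceil$, and hence $\chi+2\le3r_0$. Therefore

$$\mathbb E[\varphi^2]\le\mathbb E[\varphi]\le R^{-\ell}+6r_0R^{-3\ell}\le CR^{-\ell}.$$

The shuffle consists of a uniform cyclic order and an independent uniform rotation, and $\varphi$ depends only on the cyclic order. Let $D$ be the forward cyclic distance from $a$ to the next arm of $A_x\setminus\{a\}$, with $D=K$ if there is none. Given the cyclic order, $a$ is $x$-recent with probability $D/K$.

We have $D\le K$ and $\Pr\{D>d\}\le e^{-d(F(x)-1)/K}$ for integers $d\ge0$. Hence $\mathbb E[D^2]\le CK^2/F(x)^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\varphi;\ a\text{ is }x\text{-recent}]=\mathbb E[\varphi D/K]\le CR^{-kt/2}/F(x).$$

By tameness, there are at most $R^{t+1}F(x)$ choices of $a$. The union bound is thus at most $C\sum_{t\ge1}R^{t+1-kt/2}\le CR^{2-k/2}$. ∎

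**Lemma A.4.** *For every sub-phase $J$ in a phase $w\ge2$, with $b=b_w$,*

$$\mathbb E[G_J]\le C\,\frac{\sqrt{M\ln(bK)}+\lambda(K)}{\sqrt b}+\min\left\{1,\frac{ChM^2}{b^2}\right\}.$$

*Proof.* The last term accounts for $\mathcal C^c$. Let $u$ be the least $x\ge0$ with $F(x)>K/(4mQ)$. We bound $\min\{G_J,u\}$ and $(G_J-u)^+$ separately on $\mathcal C$.

**Step 1.** For $k\ge8$, let $v_k=(k+1)Ry_k+\varepsilon$. If $u>v_k$, then Lemma A.3 applies to every tame window of Lemma A.2(i) with $y=y_k$. Hence

$$\Pr\{\mathcal C,\ \min\{G_J,u\}>v_k\}\le e^{-k}+C(k+1)R^{3-k/2}\le Ck2^{-k/2}.$$

If $u\le v_k$, this probability is zero. Summing over $k$ gives

$$\mathbb E[\min\{G_J,u\};\mathcal C]\le v_8+C\sum_{k\ge8}v_{k+1}k2^{-k/2}\le C\left(\varepsilon+\frac{\ln K}{\sqrt{b\ln Q}}\right).$$

**Step 2.** Since $H_{j(a_u)}\le u$ and $H_j\le G_{j-1}$, we have $G_J\le u+\sum_{j=j(a_u)}^J\delta_j$. The range of this sum is determined by the shuffle. The expected age of $a_u$ is $(K+1)/(F(u)+1)\le4mQ$. By (5), the expected number of terms is at most $2+4Q$. Applying Lemma A.1 conditionally to each term gives

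$$\mathbb E[(G_J-u)^+;\mathcal C]\le CQ\sqrt{M\ln M/b}.$$

**Step 3.** If $M\ge\ln K$, take $Q=2$. Both bounds are then at most $C\sqrt{M\ln(bK)/b}$. If $M<\ln K$, take $Q=\max\{2,(\ln K)^{1/4}\}\le R$. Then $\ln K/\sqrt{\ln Q}$ and $Q\sqrt{M\ln M}$ are both at most $C\lambda(K)$. ∎

**Proof of Theorem 4.1.** The first phase costs at most $hb_1\le CKM\le C\sqrt{KT}$. Every later phase begun by time $T$ has $b_w\le2T/h\le T$, and we charge for it in full.

UCB1 has regret at most $C\sqrt{Mb\ln b}$ against its best slot (see Roy Chaudhuri and Kalyanakrishnan 2020, Lemma A.7). As $H_J\le G_J$, sub-phase $J$ costs at most $b\,\mathbb E[G_J]+C\sqrt{Mb\ln b}$. By Lemma A.4, the later phases together cost at most

$$Ch\sum_w\sqrt{b_w}\left(\sqrt{M\ln T}+\lambda(K)\right)+h\sum_w\min\{b_w,ChM^2/b_w\}.$$

The budgets double, so this is at most $C\sqrt{hT}(\sqrt{M\ln T}+\lambda(K))+Ch^{3/2}M$. Substituting $h\le4K/M$ completes the proof. ∎

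## B Proofs from Section 5.1

In all lower bounds we count only the regret of the last phase completed by time $T$. This phase exists by (2), and its budget $b$ satisfies

$$T/(4h)\le b\le T/h.\tag{6}$$

We number its sub-phases $1,\dots,h$, and note that the first $h-1$ blocks are disjoint. We write $\mathrm{kl}$ for the Bernoulli relative entropy. The first lemma is the change of measure of Lai and Robbins (1985).

**Lemma B.1.** *Consider two runs of a forecaster that differ only in one slot, which is Bernoulli with mean $p$ in the first and $p'$ in the second. Let $p,p'\in[1/4,3/4]$ and $d=|p-p'|$. Suppose that in the first run, with probability at least $\theta$, this slot is pulled at most $n$ times and loses. Then in the second run it loses with probability at least*

$$\frac\theta2\exp\left(-n\,\mathrm{kl}(p,p')-4d\sqrt{n/\theta}\right).$$

*Proof.* The stated event depends on the slot's rewards only through the first $n$. In the first run, their log-likelihood ratio has mean $n\,\mathrm{kl}(p,p')$. Each of its $n$ terms takes two values at most $16d/3$ apart, so its variance is at most $8nd^2$. By Chebyshev's inequality, it exceeds its mean by more than $4d\sqrt{n/\theta}$ with probability at most $\theta/2$. Change measure on the rest of the event. ∎

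**Lemma B.2.** *Let a slot be Bernoulli with mean $p+d$, where $1/4\le p<p+d\le3/4$. It loses with probability at least $e^{-88v^2}/22$ in each of these cases:*

*(i) every other slot is Bernoulli with mean $p$, and $v=d\sqrt{b/M}$;*

*(ii) some other slot is Bernoulli with mean $p$, and $v=d\sqrt b$.*

*Proof.* Lower the slot's mean to $p$ and use symmetry. In case (i), it now wins with probability $1/M\le1/2$, and it is pulled more than $4b/M$ times with probability at most $1/4$. In case (ii), it wins with probability at most $1/2$.

Apply Lemma B.1 with $\theta=1/4$, taking $n=\lfloor4b/M\rfloor$ in case (i) and $n=b$ in case (ii). Since $\mathrm{kl}(p,p+d)\le6d^2$, the slot loses with probability at least $\frac18e^{-24v^2-16v}$. Now use $16v\le64v^2+1$. ∎

**Lemma B.3.** *Let $h\ge16$. Let one arm be Bernoulli with mean $1/2+\Delta$, and all others Bernoulli with mean $1/2$. Suppose that, with budget $b$, the best arm loses with probability at least $1/h$ when it occupies exactly one slot. Then Algorithm 1 has $\mathrm{Reg}_T\ge cT\Delta$.*

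*Proof.* Let $f=\lfloor h/4\rfloor$. With probability $fm/K\ge1/8$, the best arm lies in one of the first $f$ blocks. It is then not a challenger in sub-phases $f+1,\dots,h-1$. Its conditional probability of being the incumbent after sub-phase $2f$ is at most $(1-1/h)^f\le e^{-1/8}$. If it is not, it is absent from sub-phases $2f+1,\dots,h-1$, which cost at least $hb\Delta/4$. Now apply (6). ∎

**Proof of Theorem 5.1.** It suffices to obtain each of the two terms, capped at $T$, on its own instance.

**Step 1.** Take $\Delta=\min\{\frac14,\frac1{14}\sqrt{M\ln h/b}\}$ in Lemma B.3. By Lemma B.2(i), the best arm loses with probability at least $h^{-1/2}/22\ge1/h$. The regret is therefore at least $c\min\{T,\sqrt{KT\ln h}\}$.

**Step 2.** Put

$$g=\lceil\ln h\rceil,\qquad S=g^6,\qquad L=\left\lfloor\frac{\ln h}{\ln S}\right\rfloor,\qquad d=\min\left\{\frac1{2L},\ \frac1{14}\sqrt{\frac{\ln g}{b}}\right\}.$$

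Give the arms levels $0,\dots,L$, so that exactly $S^i$ arms have level at most $i$, for each $i<L$. Since $K\ge S^L$, every level $i$ has at least $S^i/2$ arms. An arm of level $i$ is Bernoulli with mean $3/4-id$. By Lemma B.2(ii), an incumbent of level $i$ that faces a challenger of level $i+1$ loses with probability at least $g^{-1/2}/22\ge1/g$.

Fix a sub-phase $J$ with $h/2<J<h$. For $i<L$, let $s_i=\lfloor h/(g^4S^i)\rfloor$, which is at least $h/(2g^4S^i)$. Let $\mathcal I_i$ consist of the $g^2s_i$ sub-phases just before $J$, divided into $g^2$ runs of length $s_i$. Let $\mathcal I_L$ be empty. These sets are nested and lie within the phase. Consider three properties of the shuffle.

- (a) For each $i<L$, no challenger in $\mathcal I_i$ has level at most $i$. For a given $i$, this fails with probability at most $S^ig^2s_im/K\le2/g^2$.
- (b) For each $i<L$, every run of $\mathcal I_i$ has a challenger of level $i+1$. A given run has none with probability at most $\exp(-S^{i+1}s_i/(2h))\le e^{-g^2/4}$.
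- (c) Every challenger in $J$ has level $L$. This fails with probability at most $S^{L-1}m/K\le2/S$.

Fix a shuffle with these properties, and suppose that the incumbent entering $\mathcal I_i$ has level at least $i$. This is automatic for $i=0$. By (b), at least $g^2$ sub-phases of $\mathcal I_i$ have a challenger of level $i+1$. By (a), none of them lies in $\mathcal I_{i+1}$. An incumbent of level $i$ survives them all with probability at most $(1-1/g)^{g^2}\le e^{-g}$.

Every challenger in $\mathcal I_i$ has level above $i$. So, except with probability $e^{-g}$, the incumbent entering $\mathcal I_{i+1}$ (or entering $J$, if $i+1=L$) has level at least $i+1$.

As $L\le g$, the total probability of failure is at most

$$g\left(2/g^2+g^2e^{-g^2/4}+e^{-g}\right)+2/S\le1/2.$$

Thus, with probability at least $1/2$, every slot of $J$ has gap $Ld$. Summing over $J$ gives regret at least $chbLd$. Finally, $L\sqrt{\ln g}\ge c\lambda(h)$, so by (6) the regret is at least $c\min\{T,\lambda(h)\sqrt{KT/M}\}$. ∎

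**Proof of Theorem 5.2.** Let $r=\lceil40\ln h\rceil$, $L=\lfloor h/(2r)\rfloor-1$ and $d=\min\{\frac1{2L},\frac1{14}\sqrt{M/b}\}$. For $0\le i\le L$, call blocks $ir+1,\dots,(i+1)r$ *step $i$*. Give level $i$ to the arms of step $i$, and level $L$ to all remaining arms. An arm of level $i$ is Bernoulli with mean $3/4-id$.

By Lemma B.2(i), an incumbent of level $i-1$ loses each sub-phase of step $i$ with probability at least $1/40$. It survives the whole step with probability at most $1/h$. By induction, with probability at least $1-L/h\ge1/2$, the incumbent has level at least $i$ after step $i$, for every $i\le L$.

On this event, all sub-phases $J$ with $h/2<J<h$ hold only arms of gap $Ld$. The regret is at least $chbLd$. The claim follows from (6), $L\ge ch/\ln h$ and $h\ge K/M$. ∎

**Proof of Corollary 5.3.** The upper bound is Theorem 4.1. If $K$ is large and $M\le\sqrt K$, then $h\ge\sqrt K$. Theorem 5.1 then gives the lower bound $c(\sqrt{KT\ln K}+\lambda(K)\sqrt{KT/M})$ for every forecaster, which proves the second statement. If $K$ is bounded or $M>\sqrt K$, then $\lambda(K)/\sqrt M\le C$. It therefore remains to show that UCB-M has worst-case regret at least $c\sqrt{KT\ln T}$.

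Let one arm always pay 1, and let the others always pay $1-\Delta$, where $\Delta=\min\{1,\sqrt{M\ln b/b}\}$. In all but at most one of the $h$ sub-phases, at least $M/3$ slots are sub-optimal. At most two slots are ever optimal.

Suppose that in such a sub-phase the sub-optimal slots receive fewer than $b/100$ pulls in total. Then one of them receives at most $0.03b/M$ pulls, and an optimal slot receives at least $0.49b$. Just before the last pull of the latter, its count $n$ satisfies $t\ge n\ge b/4\ge b^{1/3}$, because $b\ge8$. Comparing indices gives

$$\Delta\ge\sqrt{\tfrac23\ln b}\left(\sqrt{33M/b}-\sqrt{4/b}\right)>\sqrt{M\ln b/b},$$

a contradiction. The regret is thus at least $(h-1)b\Delta/100$. By (6) and $T\ge K^2$, we have $\ln b\ge c\ln T$, and this regret is at least $c\sqrt{KT\ln T}$. ∎

## C Proofs from Section 5.2

Write $n_0=b/M$. The next lemma is the peeling argument of Audibert and Bubeck (2009), run on a fine grid.

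**Lemma C.1.** *Let $Z$ be the supremum over $n\ge1$ of a slot's mean minus its MOSS index after $n$ pulls. For $\gamma>1$ and $z>0$, we have $\Pr\{Z>z\}\le C_\gamma(n_0z^2)^{-2/\gamma}$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* If the difference exceeds $z$ at some $n\in[\nu,\gamma\nu)$, then $-S_n\ge\nu z+\sqrt{\nu\ln^+(n_0/(\gamma\nu))}$. By (3), this has probability at most $e^{-2\nu z^2/\gamma}(\gamma\nu/n_0)^{2/\gamma}$. Sum over $\nu=1,\gamma,\gamma^2,\dots$. ∎

**Proof of Theorem 5.4.** We may assume that $\eta<1/10$. Note that $h\ge\sqrt K$.

**Upper bound.** Take $\gamma=1+2\eta$. Just before its last pull, the winner of a sub-phase has at least $n_0/2$ pulls. Its exploration bonus is then at most $2/\sqrt{n_0}$, and its index is at least that of a best slot. Lemma C.1 and (3) give, for $v\ge6$,

$$\Pr\{\delta>v/\sqrt{n_0}\}\le C_\gamma v^{-4/\gamma}+Me^{-v^2/9}.$$

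Fix $J$ in a phase $w\ge2$ with budget $b$. Let $U=6(h^{\gamma/4}+\sqrt{\ln K})$ and $y=2kU\sqrt{2M/b}$, for an integer $k\ge1$. By a union bound, some sub-phase in $(J-h,J]$ has error above $y/2$ with probability at most $C_\gamma k^{-3}$. Lemma A.2 now gives

$$\Pr\left\{G_J>2k(k+1)RU\sqrt{2M/b}\right\}\le e^{-k}+C_\gamma k^{-3}.$$

Consecutive thresholds differ by $O(kRU\sqrt{M/b})$, so $\mathbb E[G_J]\le C_\gamma RU\sqrt{M/b}$.

MOSS has regret at most $C\sqrt{Mb}$ against its best slot (Audibert and Bubeck 2009). Summing as in the proof of Theorem 4.1 gives $\mathrm{Reg}_T\le C_\gamma RU\sqrt{KT}$. For large $K$, this is at most $h^{1/4+\eta}\sqrt{KT}$.

**Lower bound.** Take $b$ as in (6), so that $K/16\le n_0\le T/K$. Put

$$\xi=\frac\eta4,\qquad x=\frac{h^{1/4-\eta}}{\sqrt{n_0}},\qquad\ell=\ln(n_0x^2)=\left(\tfrac12-2\eta\right)\ln h,\qquad n=\left\lceil\frac{\ell}{(1-2\xi)^2x^2}\right\rceil.$$

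As $K\to\infty$, we have $x\to0$, $nx^2\to\infty$ and $n/n_0\to0$, uniformly in the permitted $M$ and $T$.

Run MOSS with one Bernoulli slot of mean $1/2-x$, and all others of mean $1/2$. After $n$ pulls, the first slot's bonus is at most $\sqrt{\ell/n}\le(1-2\xi)x$. With probability tending to 1, its empirical mean is then below $1/2-x+\xi x$, so that its index is below $1/2-\xi x$. By Lemma C.1, with probability tending to 1, a fixed other slot never has index below $1/2-\xi x$. Hence, with probability at least $1/2$, the first slot is pulled at most $n<n_0$ times and loses.

Now raise its mean to $1/2+\xi x$. We have $\mathrm{kl}(\frac12-x,\frac12+\xi x)=(2+o(1))(1+\xi)^2x^2$ and $x\sqrt n=O(\sqrt{\ln h})$. The exponent in Lemma B.1 therefore has absolute value

$$(1-4\eta+o(1))\left(\frac{1+\xi}{1-2\xi}\right)^2\ln h\le(1-2\eta+o(1))\ln h.$$

For large $K$, the slot loses with probability at least $1/h$. Lemma B.3 gives $\mathrm{Reg}_T\ge cT\xi x\ge c\xi h^{1/4-\eta}\sqrt{KT}$. Running the argument with $\eta/2$ absorbs the constant. ∎

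**Proof of Theorem 5.5.** Here $h=K$, and (6) gives $K^{1-\eta}/4\le b\le2K^{1-\eta}$. Let $\xi=\eta/4$ and $\kappa=\mathrm{kl}(1/4,1/2)$.

On two Bernoulli slots with means $1/4$ and $1/2$, Thompson Sampling pulls the worse one at most $(1+\xi)\ln b/\kappa$ times in expectation, once $b$ is large (Agrawal and Goyal 2013, Theorem 1). Let $n=\lceil(1+2\xi)\ln b/\kappa\rceil$. By Markov's inequality, with probability at least $\xi/(1+2\xi)$, the worse slot is pulled at most $n<b/2$ times and loses.

Choose $\Delta\in(0,1/4]$, depending only on $\eta$, with $\mathrm{kl}(1/4,1/2+\Delta)\le(1+\xi)\kappa$. By Lemma B.1, a slot of mean $1/2+\Delta$ loses to one of mean $1/2$ with probability at least

$$b^{-(1+\xi)(1+2\xi)-o(1)}\ge b^{-1-\eta}\ge1/K$$

for large $K$. Lemma B.3 gives $\mathrm{Reg}_T\ge c\Delta T$. The bound for UCB-M follows from Theorem 4.1. ∎
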